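# APPROXIMATING SCREEN LAYOUT ON A GRID OF CENTERS: A DICHOTOMY BETWEEN ONE ROW AND TWO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multimedia applications place rectangular media items at the points of a grid, and a broadcaster wants these items to fill as much of the screen as possible. González *et al.* formalized this task as the APPLICATION SCREEN LAYOUT OPTIMIZATION PROBLEM. In this paper, we study how closely its optimum can be approached in polynomial time, for a uniform grid whose points are listed in the input. With one row of centers, the problem is solved exactly in polynomial time. With any fixed number of rows from two on, it has no polynomial-time approximation scheme unless $\mathcal P=\mathcal{NP}$. In fact, it is $\mathcal{NP}$-hard to distinguish screens that can be almost fully covered from screens in which a fixed fraction must stay empty, even when all items are arbitrarily close to one and the same square. We also give a 27-approximation for any number of rows, and a 41-approximation in the presence of weights and pairwise disjoint conflict sets.

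**Mathematics Subject Classification.** 68Q17, 68W25, 90C27.

## 1. INTRODUCTION

The author of a multimedia application decides which media items are shown and where they appear. González *et al.* [16] observed that, in practice, the positions come from a grid of candidate centers, and they introduced the following problem.

**APPLICATION SCREEN LAYOUT OPTIMIZATION PROBLEM (ASLOP)**

- **Input:** A rectangular screen $R$ and $n$ rectangular items, all with integer sides, and a grid $C\subset R$ of candidate centers, equally spaced along each axis.
- **Goal:** Center some of the items at points of $C$, inside $R$ and without overlap, so that their total area is maximum.

Each item is used at most once and is not rotated. Items may touch. We assume that the points of $C$ are listed in the input, so running times are measured in terms of $n$ and $|C|$. Our hardness result also holds if the grid is described succinctly.

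Without the grid, ASLOP becomes TWO-DIMENSIONAL KNAPSACK with profits equal to areas, which has a polynomial-time approximation scheme (PTAS) [3]. One might expect a regular grid to preserve this property, at least for items of similar size. We show that it does not, and we find the number of rows at which the difficulty begins.

1. **Two or more rows.** For every fixed number $H\ge2$ of rows there is $\varepsilon>0$ such that, for every $\delta\in(0,\varepsilon)$, it is $\mathcal{NP}$-hard to distinguish a coverage of at least $1-\delta$ from a coverage of at most $1-\varepsilon$. This holds even if all sides of all items are within a factor $1\pm\delta$ of a common length (Theorem 2.1).
2. **One row.** The problem is solved exactly with $O(n^2|C|)$ arithmetic operations, even with arbitrary nonnegative weights (Theorem 3.1).
3. **Any number of rows.** There is a polynomial-time 27-approximation. The ratio is 41 with weights and pairwise disjoint conflict sets (Theorem 3.2).

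Thus ASLOP belongs to APX and has no PTAS unless $\mathcal P=\mathcal{NP}$. The gap $\varepsilon$ does not shrink with $\delta$. Arbitrarily small differences between the items can therefore waste a fixed fraction of the screen, and it is hard to tell whether they do.

The paper is organized as follows. Section 1.1 discusses the motivation and earlier work. Section 2 proves the hardness result, Section 3 presents the two algorithms, and Section 4 concludes.

### 1.1. Motivation and related works

González *et al.* [16] proposed two integer programming formulations and an Iterated Local Search. They also proved that ASLOP is fixed-parameter tractable in the area to be covered. Their $\mathcal{NP}$-hardness proof reduces from SUBSET SUM. It uses a number of centers proportional to the target value, so it requires a succinct grid, and it gives no constant gap. They asked which characteristics make instances difficult, and suggested variants with weights and conflict sets. We know of no earlier approximation guarantee or inapproximability result for ASLOP.

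The neighboring problems are well approximable. Besides the PTAS of [3], TWO-DIMENSIONAL KNAPSACK with arbitrary profits and polynomially bounded data has a quasi-polynomial approximation scheme [1] and a $(4/3+\varepsilon)$-approximation [15]. Its cardinality version with rotations has a PTAS [18]. If nearly equal squares have fixed positions, the shifting technique [17] gives a PTAS.

Known inapproximability proofs use features that our instances lack. For two-dimensional bin packing, a matching problem is encoded in sums of item sizes [4]. For job interval selection, each job has its own list of positions [20]. In our two-row instances, every item fits at every center, and feasibility depends only on comparisons involving two widths or two heights.

Comparisons can describe order-preserving matchings. We therefore need, as an auxiliary lemma, a hard problem on graphs made of a bounded number of such matchings. Its proof uses the monotone expanders of Bourgain and Yehudayoff [8], and the observation of Dvir and Wigderson [13] that replacement products preserve monotonicity (see also [12]). It also uses several standard devices: reading a polynomial along lines [2], combining local decoding with proofs of proximity [6], equality constraints along an expander [19], and the graph of consistent assignments [14]. Related results include probabilistically checkable proofs (PCPs) on structured graphs [11] and the hardness of approximating independent sets in graphs of bounded twin-width [7].

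## 2. COMPUTATIONAL COMPLEXITY

**Theorem 2.1.** *For every integer $H\ge2$ there is $\varepsilon>0$ such that, for every fixed $\delta\in(0,\varepsilon)$, it is $\mathcal{NP}$-hard to distinguish between the following cases of ASLOP:*

- *(a) all items can be displayed together, and they cover at least a fraction $1-\delta$ of the screen;*
- *(b) no layout covers more than a fraction $1-\varepsilon$ of the screen.*

*This holds even if the grid has square cells and $H$ rows, all numbers are polynomially bounded, and every side of every item lies in $[(1-\delta)U,(1+\delta)U]$, where $U$ is the distance between the first and last rows.*

Section 2.1 prepares an independent set problem. Section 2.2 turns it into a problem of packing 4-cycles. Section 2.3 represents the edges of these cycles by media items, and Section 2.4 completes the proof.

### 2.1. Independent sets on tracks

In this paper, a *$K$-track graph* is a graph given with a partition into linearly ordered independent sets $V_1,\dots,V_K$, called *tracks*, such that the edges between any two tracks form an order-preserving matching. We write $\alpha(G)$ for the independence number.

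**Lemma 2.2.** *There are constants $K$, $C_0$ and $\gamma>0$ such that, given a $K$-track graph $G$ and an integer $k$ with $|V(G)|\le C_0k$, it is $\mathcal{NP}$-hard to distinguish between:*

- *(a) $G$ has an independent set with exactly $k$ vertices in each track;*
- *(b) $\alpha(G)\le(1-\gamma)Kk$.*

*One may require $k$ to exceed any given constant.*

We use three published results. Throughout, *increasing* means strictly increasing.

**(P1) PCP theorem [2].** For some $\gamma_1>0$, it is $\mathcal{NP}$-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment falsifies at least a fraction $\gamma_1$ of the clauses.

**(P2) Assignment testers [10], with symbols written in binary.** There are constants $q$ and $\gamma_2>0$ and a polynomial-time algorithm that transforms a Boolean circuit into a list of constraints. Each constraint reads at most $q$ bits among the inputs and some auxiliary bits. Every accepted input extends to an assignment satisfying all constraints. If an input has relative Hamming distance at least $\eta$ from every accepted input, then each extension violates at least a fraction $\gamma_2\eta$ of them.

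**(P3) Monotone expanders [8].** There are constants $d$, $N_0$ and $c>0$ such that, for $N\ge N_0$, one can construct in polynomial time increasing partial maps $\psi_1,\dots,\psi_d$ of $\{1,\dots,N\}$ with $|\bigcup_i\psi_i(S)|\ge(1+c)|S|$ whenever $|S|\le N/2$.

We call the pairs $(a,\psi_i(a))$ *expander pairs*. By (P3), a Boolean function that differs from its majority value at $t$ points takes different values on at least $ct$ expander pairs.

*Proof of Lemma 2.2.* A clause may refer to arbitrary variables. We encode assignments so that every value is read by translating a common base point, because translations preserve the lexicographic order.

*Step 1: reading a variable along a line.* Take a formula from (P1) with clause set $\mathcal E$. Let $N$, assumed large, bound its numbers of variables and clauses. Put
$$g=\lceil\log_2N\rceil,\qquad m=1+\lceil\log N/\log g\rceil,\qquad D=mg,$$
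and choose a prime $p$ with $2D<p\le4D$. Give the variables $v$ distinct points $\xi_v\in\{0,\dots,g-1\}^{m-1}\times\{1\}$.

For every 0/1 assignment $(a_v)$, there is a homogeneous polynomial $F$ of degree $D$ over $\mathbb F_p$ (possibly zero) with $F(\xi_v)=a_v$. To obtain it, interpolate in the first $m-1$ coordinates and homogenize with the last. For every $z\in\mathbb Z^m$,
$$t\mapsto F(z+t\xi_v)\ \text{ has degree at most } D,\text{ and its coefficient of }t^D\text{ is }a_v.\tag{2.1}$$

For $a\in\mathbb F_p$, let $\operatorname{Enc}(a)$ be the Hadamard codeword of its binary expansion. These *blocks* have length at most $2p$ and pairwise relative distance $1/2$. For a univariate polynomial $f$ of degree at most $D$, put
$$\operatorname{word}(f)=(\operatorname{Enc}f(0),\dots,\operatorname{Enc}f(p-1)).$$
Distinct polynomials give words at relative distance greater than $1/4$.

For each clause $e$, build a circuit that accepts exactly the triples $(\operatorname{word}(f_1),\operatorname{word}(f_2),\operatorname{word}(f_3))$ whose three coefficients of $t^D$ are bits satisfying $e$. Its size is polynomial in $p$, hence in $g$. Apply (P2) to it. There are at most eight different circuits, one for each sign pattern. By repeating constraints, we may therefore index all lists by one ordered set $J$, with $N_0\le|J|\le g^{O(1)}$.

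Fix an absolute even constant $h$ such that $\ell=g^{h/2}$ bounds both the block length and the number of auxiliary bits. Shorter strings are padded with zeros when necessary.

*Step 2: reading a bit by finite differences.* Put $m'=h\lceil\sqrt g\rceil$. Since $\binom{m'}h\ge\ell$, we can choose distinct $h$-element sets $S_1,\dots,S_\ell\subseteq\{1,\dots,m'\}$. For $u\in\mathbb F_2^\ell$ and $y\in\mathbb Z^{m'}$, define
$$\widehat u(y)=\sum_iu_i\prod_{b\in S_i}y_b\pmod2.$$
Taking a difference in each coordinate of $S_i$ annihilates all the other monomials. Hence, for every $y$,
$$u_i=\sum_{S\subseteq S_i}\widehat u(y+\mathbf1_S)\pmod2.\tag{2.2}$$

*Step 3: the constraint system.* Put $r=m+m'$ and
$$O=\{0,\dots,rp^2-1\}^r,\qquad O'=\{0,\dots,(r+1)p^2-1\}^r.$$
Then $|O'|<3|O|$. Also $|O'|=N^{O(1)}$, because $r=O(\log N/\log\log N)$ and $p=O(\log^2N)$. Write a point of $O'$ as $w=(z,y)$, with $z\in\mathbb Z^m$ and $y\in\mathbb Z^{m'}$.

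Order $\Omega=\mathcal E\times J\times O'$ lexicographically. Each element $(e,j,w)$ carries two bits, $A(e,j,w)$ and $\Pi(e,j,w)$. We impose three families of constraints.

1. For each $w\in O'$ and each expander pair $((e,j),(e',j'))$ on $\mathcal E\times J$, require $A(e,j,w)=A(e',j',w)$.
2. For each $e\in\mathcal E$, each $w\in O'$ and each expander pair $(j,j')$ on $J$, require $\Pi(e,j,w)=\Pi(e,j',w)$.
3. For each $(e,j,w)$ with $w=(z,y)\in O$, require the $j$th constraint of clause $e$, after the following substitutions modulo 2. Bit $i$ of block $t$ in the word for variable $v$ becomes
$$\sum_{S\subseteq S_i}A(e,j,z+t\xi_v,y+\mathbf1_S),$$
and auxiliary bit $i$ becomes
$$\sum_{S\subseteq S_i}\Pi(e,j,z,y+\mathbf1_S).$$

In each case, call $(e,j,w)$ the *anchor* of the constraint. The number $k$ of constraints satisfies $|\Omega|/3\le k\le(2d+1)|\Omega|$.

A constraint of family 3 reads at most $q2^h$ places. Its $i$th place is $(e,j,w+\zeta_i(e,j))$, where $\zeta_i(e,j)\in\{0,\dots,p^2-1\}^r$ does not depend on $w$. For each $i$, this place is an increasing function of the anchor. The maps used in families 1 and 2 are increasing as well. Thus there is a family $\Phi$ of at most $1+2d+q2^h$ increasing partial maps of $\Omega$ such that a constraint anchored at $\omega$ reads only places $\varphi(\omega)$ with $\varphi\in\Phi$.

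*Step 4: the gap.* Suppose first that the formula is satisfiable, and take $F$ for a satisfying assignment. By (2.1) and (P2), for each $e$ and $z$ there are auxiliary bits $\pi_{e,z}$ that satisfy all constraints of $e$ together with the words of its three lines through $z$. Set
$$A(e,j,z,y)=\widehat{\operatorname{Enc}F(z)}(y),\qquad\Pi(e,j,z,y)=\widehat{\pi_{e,z}}(y).$$
Families 1 and 2 clearly hold, and family 3 holds by (2.2).

Suppose now that every assignment falsifies at least a fraction $\gamma_1$ of the clauses, and that some choice of bits violates $\eta|\Omega|$ constraints. Replace each function $A(\cdot,\cdot,w)$ and each function $\Pi(e,\cdot,w)$ by its majority value. This changes at most $\eta|\Omega|/c$ bits. Each bit is read by at most $q2^h$ constraints of family 3. The fraction of family 3 that is violated afterwards is therefore at most
$$3\eta\,(1+q2^h/c).\tag{2.3}$$

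Fix $w\in O$. The substitutions now define one string $W_v$ for each variable $v$, independent of $e$ and $j$. They also define one auxiliary string for each clause, independent of $j$. If $W_v$ has relative distance less than $1/8$ from some $\operatorname{word}(f)$, then $f$ is unique. Let $a_v$ be its coefficient of $t^D$ if this coefficient is a bit. In all other cases put $a_v=0$.

If $(a_v)$ falsifies $e$, then the three strings of $e$ have relative distance at least $1/24$ from every accepted triple. By (P2), at least a fraction $\gamma_1\gamma_2/24$ of the pairs $(e,j)$ give violated constraints. This holds for every $w\in O$, so (2.3) bounds $\eta$ below by a positive absolute constant. Consequently, at most $(1-\gamma)k$ constraints can hold together, for an absolute $\gamma>0$.

*Step 5: the graph.* Let $G_0$ have one vertex for each constraint and each satisfying assignment of the bits that it reads. Join two vertices if they disagree on a bit. Then $\alpha(G_0)$ is the maximum number of simultaneously satisfiable constraints. The graph has $O(k)$ vertices and bounded degree, and boundedly many vertices share an anchor.

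For each edge $uv$, fix $\varphi,\varphi'\in\Phi$ with $\varphi(\operatorname{anchor}u)=\varphi'(\operatorname{anchor}v)$. Color the vertices greedily with a bounded number of colors, so that vertices with the same anchor, or at distance at most two, receive different colors. The *profile* of $u$ consists of its color and the set of triples $(\text{color of }v,\varphi,\varphi')$ over its edges $uv$.

Let $K$ be the number of possible profiles. Take the profile classes as tracks, ordered by anchors. Each track is independent, and a vertex has at most one neighbor in each track. All edges between two given tracks use the same pair $(\varphi,\varphi')$, so they preserve the orders. Hence $G_0$ is a $K$-track graph.

Finally, let $G$ consist of $K$ disjoint copies of $G_0$. Put track $\sigma$ of copy $i$ into track $\sigma+i$ modulo $K$, and order each track by copy first. This is again a $K$-track graph, and $\alpha(G)=K\alpha(G_0)$. Repeating an independent set of size $k$ in all copies gives exactly $k$ vertices in each track. $\square$

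### 2.2. From independent sets to squares

Fix an instance $(G,k)$ of Lemma 2.2, and put $\nu=|V(G)|$. In Sections 2.2 and 2.3, the constants hidden by $O(\cdot)$ are absolute.

For each vertex $v$, create a *ladder* with nodes $a_r(v),b_r(v)$ for $1\le r\le2K$. Its edges are the *rungs* $a_rb_r$ and the *rails* $a_ra_{r+1}$ and $b_rb_{r+1}$. The nodes $a_r$ with $r$ odd and $b_r$ with $r$ even are *$X$-nodes*, and the others are *$Y$-nodes*. Every edge thus has an $X$-end and a $Y$-end.

For each edge $uv$ of $G$, with $u\in V_\sigma$ and $v\in V_\tau$, identify
$$a_{2\tau-1}(u)\text{ with }a_{2\sigma-1}(v),\qquad a_{2\tau}(u)\text{ with }a_{2\sigma}(v),$$
and identify the two rails between these nodes. Each node takes part in at most one identification. Call the resulting graph $\Gamma$.

For $1\le r<2K$, rungs $r$ and $r+1$ of a ladder and the two rails between them form a *square*. If the ladder belongs to track $\sigma$, the square has *kind* $(\sigma,r)$. Put
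$$n_{\sigma,r}=\begin{cases}k,&r\text{ odd},\\|V_\sigma|-k,&r\text{ even},\end{cases}\qquad T=\sum_{\sigma,r}n_{\sigma,r}=(K-1)\nu+Kk.$$

**Lemma 2.3.** *Two distinct squares share at most one edge. In case (a) of Lemma 2.2, there is an edge-disjoint family with exactly $n_{\sigma,r}$ squares of each kind $(\sigma,r)$. In case (b), every edge-disjoint family has at most $T-\gamma Kk$ squares.*

*Proof.* Two squares share an edge only if they are consecutive in a ladder, or if they are odd-numbered squares glued along a rail. In both situations they share exactly one edge.

In case (a), take the odd-numbered squares for the vertices in the independent set, and the even-numbered squares for all other vertices.

Conversely, an edge-disjoint family has at most $K$ squares in each ladder, with equality only if it has all the odd-numbered ones. The vertices attaining equality are independent in $G$. Hence the family has at most $(K-1)\nu+\alpha(G)$ members. $\square$

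We now give each node a *level* and a *rank*. For $v\in V_\sigma$, the levels are
$$b_r(v):\ (\sigma,r),\qquad a_{2\tau-1}(v):\ (\{\sigma,\tau\},X),\qquad a_{2\tau}(v):\ (\{\sigma,\tau\},Y).$$
This agrees with the identifications. Number the levels $1,\dots,\Lambda$, where $\Lambda=O(1)$.

A level that comes from one track inherits the order of that track. If $\sigma\ne\tau$, the nodes of level $(\{\sigma,\tau\},X)$ correspond to $V_\sigma\cup V_\tau$ with matched vertices identified. Since the matching preserves the two orders, they merge into one linear order. We use this same order for $(\{\sigma,\tau\},X)$ and $(\{\sigma,\tau\},Y)$. The rank of a node is its position in its level, an integer between $1$ and $\nu$.

The *type* of an edge is $(s,i,j)$, where the sign $s$ is $+1$ for a rung and $-1$ for a rail, and $i,j$ are the levels of its $X$-end and $Y$-end. We denote the ranks of these ends by $\operatorname{rk}_X$ and $\operatorname{rk}_Y$.

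**Lemma 2.4.** *The edges of any one type can be ordered so that both $\operatorname{rk}_X$ and $\operatorname{rk}_Y$ are increasing.*

*Proof.* For rails between levels $(\{\sigma,\tau\},X)$ and $(\{\sigma,\tau\},Y)$, the claim holds because the two levels carry the same order.

Every other type determines the track and the position in the ladder. This is immediate if one end is a $b$-node. The remaining rails join $(\{\sigma,\tau\},Y)$ to $(\{\sigma,\tau+1\},X)$, and these two sets intersect in $\{\sigma\}$. The edges of such a type are therefore indexed by $v\in V_\sigma$, and both ranks increase with $v$. $\square$

### 2.3. From squares to media items

An item is described by two integers $x$ and $y$, the deviations of its half-width and half-height from a common value. Put $B=2\nu+3$. Each item has a type $(s,i,j)$ and two offsets $x^\circ,y^\circ$, and
$$x=siB+x^\circ,\qquad y=-sjB+y^\circ.\tag{2.4}$$
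There are three classes of items.

| Class | Type | $x^\circ$ | $y^\circ$ |
|---|---|---|---|
| Edge item, one for each edge of $\Gamma$ | That of the edge | $s\operatorname{rk}_X$ | $-s\operatorname{rk}_Y$ |
| Partner | $(s,i,j)$ with $j\le\Lambda$ | $\nu+1$ | $-\nu$ |
| Separator | $(s,i,\Lambda+1)$ | $-\nu-1$ | $0$ |

An *array* is a placement of distinct items in a table with two rows, possibly leaving cells empty, such that
$$x+x'\le0\ \text{ for horizontal neighbors},\qquad y+y'\le0\ \text{ for vertical neighbors}.\tag{2.5}$$
Horizontal neighbors *match* if they have opposite signs and the same $i$. Vertical neighbors match if they have opposite signs and the same $j$. A *window* is a pair of consecutive columns. It is *good* if it is full and its four pairs of neighbors all match.

The next lemma shows that the four inequalities around a good window force equalities.

**Lemma 2.5.** *If a good window of an array holds four edge items, then these edges form a square.*

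*Proof.* The signs alternate around the window, so it holds two rungs on one diagonal and two rails on the other. Let one rung have its $b$-end at level $(\sigma,r)$. The rail $f$ matched to it at this level is a $b$-rail of track $\sigma$. The other end of $f$ has level $(\sigma,r')$, where $r'=r\pm1$. Hence the second rung is at position $r'$ in a ladder of track $\sigma$, and the second rail joins the levels of the $a$-ends of the two rungs.

It follows that the four edges have the same types as the edges of the unique square $S$ containing $f$. For each edge $e$ of the window, let $\chi(e)$ be $-1$, $0$ or $1$ according as $e$ precedes, equals or follows the edge of $S$ of its type, in the order of Lemma 2.4.

If a rung $e$ and a rail $e'$ are horizontal neighbors, then (2.5) gives $\operatorname{rk}_X(e)\le\operatorname{rk}_X(e')$. The corresponding edges of $S$ have a common $X$-end, so $\chi(e)\le\chi(e')$. If they are vertical neighbors, then (2.5) gives $\operatorname{rk}_Y(e')\le\operatorname{rk}_Y(e)$, and likewise $\chi(e')\le\chi(e)$.

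Start at a rung and go around the window, moving horizontally first. The value of $\chi$ never decreases, so it is constant. Since $\chi(f)=0$, the window holds $S$. $\square$

It remains to specify the partners and separators. For each edge type $\theta$, let $g_\theta$ be the number of edges of type $\theta$, minus the number needed for $n_{\sigma,r}$ edge-disjoint squares of each kind $(\sigma,r)$. These numbers are computable from $(G,k)$. If some $n_{\sigma,r}$ or $g_\theta$ is negative, then case (a) is impossible, and the reduction outputs an instance without items. Assume that this does not happen.

We form a two-row *template* from the following stretches, each followed by one empty column. Within each stretch, signs alternate as on a checkerboard.

- **Square stretches.** For each kind $(\sigma,r)$, take $n_{\sigma,r}$ blocks of three columns. The two rows have as their values of $i$ the two $X$-levels of this kind. The first two columns of a block are reserved for a square. Edges with a common $X$-end share a row, and edges with a common $Y$-end share a column. The two columns are ordered to agree with the signs. The third column holds two separators.
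- **Remainder stretches.** For each edge type $\theta=(s,i,j)$, take $g_\theta$ blocks of two columns, with value $i$ in both rows. The first column has a cell reserved for an edge of type $\theta$, above a partner of type $(-s,i,j)$. The second column holds two separators.

The items of the instance are all edge items, together with the partners and separators of the template. Their multiset of types equals that of the nonempty template cells.

Let $L$ be the number of columns, $Z$ the number of separator columns, and $c_1=O(1)$ the number of empty columns. There are $2L-2c_1$ items, and
$$L=T+2Z+c_1,\qquad k\le L=O(k).\tag{2.6}$$
Types cancel within each column, and along each row of a stretch up to one item. Therefore
$$\sum_{\text{items}}sj=0,\qquad\Big|\sum_{\text{items}}si\Big|=O(1).\tag{2.7}$$

**Lemma 2.6.** *In case (a), all items fit in an array with $L$ columns in which diagonal neighbors satisfy $x+x'<0$ or $y+y'<0$. In case (b), for large $k$, every array with $L$ columns has at least $\beta L$ empty cells, where $\beta>0$ is an absolute constant.*

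*Proof.* In case (a), put the squares of Lemma 2.3 into the square stretches and the unused edges into the remainder stretches. All neighbors match, so (2.5) depends only on the offsets.

Inside a square, the offsets cancel. Every other horizontal pair contains a separator, so its offsets have a nonpositive sum. Every other vertical pair consists of two separators, or of an edge item and a partner, and again the sum is nonpositive. Diagonal neighbors have the same sign. By (2.4), both have $y<0$ if this sign is positive, and both have $x<0$ otherwise.

For case (b), consider an array with $u$ empty cells. At most $u$ items are unused. Since two offsets sum to less than $B$ in absolute value, (2.5) implies
$$si+s'i'\le0\ \text{ horizontally},\qquad sj+s'j'\ge0\ \text{ vertically}.$$
Equality holds exactly when the neighbors match.

Sum the first expression over all horizontal pairs. Each item is counted twice, except for the $O(u+1)$ items that are unused, next to an empty cell, or at the end of a row. By (2.7), the sum has absolute value $O(u+1)$. Its terms are nonpositive integers, so only $O(u+1)$ horizontal pairs fail to match. The same argument applies to vertical pairs, where all but $O(u)$ items are counted once. Thus all but $O(u+1)$ of the $L-1$ windows are good.

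Only separators have $j=\Lambda+1$. A good window containing a separator therefore contains a whole column of separators. There are at most $Z$ such columns, and hence at most $2Z$ such windows.

A good window without separators contains no partner. Indeed, the horizontal offsets of a partner and a non-separator sum to at least $1$, contrary to (2.5).

By Lemma 2.5 and (2.6), at least $T-O(u+1)$ windows hold squares. No two of these windows overlap, since two distinct squares cannot share two edges. The squares are thus edge-disjoint, and Lemma 2.3 gives $\gamma Kk=O(u+1)$. As $L=O(k)$, the claim follows. $\square$

### 2.4. From arrays to layouts

*Proof of Theorem 2.1.* Put $\kappa=H-1$ and $\varepsilon=\beta/(8\kappa)$, where we may assume $\beta\le1$. All deviations $x,y$ are at most $\mu=(\Lambda+2)B$ in absolute value. Choose an even integer $\Delta\ge20\mu/\delta$ of polynomial size, and put
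$$U=\kappa\Delta,\qquad\rho=2\mu/U\le\delta/10.$$

An item with deviations $(x,y)$ has width $U+2x$ and height $U+2y$. The centers are
$$(a\Delta,b\Delta),\qquad a\in\{0,\dots,\kappa(L-1)\},\quad b\in\{0,\dots,\kappa\}.$$
The screen extends by $U/2+\mu$ beyond the outermost centers. Every item fits at every center, and
$$2LU^2\le\operatorname{area}(R)\le2LU^2(1+\rho)^2.$$

If two centers have horizontal distance at most $U-\Delta$, the horizontal projections of their items overlap. At distance $U$, the projections overlap exactly when $x+x'>0$. At distance at least $U+\Delta$, they do not overlap. The same statements hold vertically.

In case (a), place the array of Lemma 2.6 at the centers whose coordinates are multiples of $U$. This is a feasible layout of all items. For large $k$, it covers a fraction at least
$$\Big(1-\frac{c_1}L\Big)\Big(\frac{1-\rho}{1+\rho}\Big)^2\ge1-\delta.$$

In case (b), take any layout. Assign an item centered at $(a\Delta,b\Delta)$ to column $\lfloor a/\kappa\rfloor$ of a two-row table. Put it in the upper row if $b=\kappa$ and in the lower row otherwise. No two items receive the same cell, because they would overlap. Let $u_0$ be the number of empty cells.

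Two items in the same column have overlapping horizontal projections. Their vertical distance must then be $U$, and $y+y'\le0$. Two horizontal neighbors have overlapping vertical projections. Their horizontal distance is thus at least $U$, and $x+x'\le0$ if it equals $U$.

Along a maximal run of occupied cells in a row, the residue $a\bmod\kappa$ is therefore nondecreasing. It increases whenever the distance exceeds $U$, which happens at most $\kappa-1$ times in the run. There are at most $u_0+2$ runs. Deleting one item from each such pair leaves an array with at most $\kappa(u_0+2)$ empty cells.

By Lemma 2.6, $u_0\ge\beta L/\kappa-2\ge4\varepsilon L$ for large $k$. The layout thus has at most $(1-2\varepsilon)2L$ items, and covers a fraction at most
$$(1-2\varepsilon)(1+\rho)^2\le1-\varepsilon.$$
The construction takes polynomial time, so the theorem follows from Lemma 2.2. $\square$

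The formulations in [16] generate their own grid. Starting from a corner of the screen, they take the interior points spaced by half the smallest item width and half the smallest item height. This choice does not remove the difficulty.

**Corollary 2.7.** *Unless $\mathcal P=\mathcal{NP}$, ASLOP has no PTAS even when its grid is generated by this rule.*

*Proof.* Use the construction with $H=4$, so that $U=3\Delta$. Add one item of size $2\Delta\times2\Delta$, which is the smallest in both dimensions. Enlarge the screen until its border is at distance $2\Delta$ from the outermost centers.

The rule now generates all points of $\Delta\mathbb Z^2$ interior to the screen. The half-sides of the original items lie strictly between $\Delta$ and $2\Delta$, so these items fit at exactly the original centers. The optimum therefore increases by at most $4\Delta^2$. This is negligible compared with the gap between the two cases, which is at least $18(\varepsilon-\delta)L\Delta^2$. $\square$

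## 3. TOOLS TO SOLVE ASLOP

In this section, each item has an arbitrary nonnegative weight, and we maximize the total weight displayed. ASLOP is the case in which weights are areas.

Rescale the axes so that $C=\{1,\dots,W\}\times\{1,\dots,H\}$. Let $a_i$ and $b_i$ be the half-width and half-height of item $i$. Items that fit at no center are discarded.

### 3.1. An exact algorithm for one row

**Theorem 3.1.** *If the grid has one row or one column, weighted ASLOP can be solved exactly with $O(n^2|C|)$ arithmetic operations.*

*Proof.* By symmetry, assume $H=1$. Let $l_i$ and $r_i$ be the leftmost and rightmost centers at which item $i$ fits. Distinct items $i_1,\dots,i_t$ can be displayed in this order if and only if
$$l_{i_1}+\sum_{j=1}^{t-1}\lceil a_{i_j}+a_{i_{j+1}}\rceil+(W-r_{i_t})\le W.\tag{3.1}$$
Necessity is clear. For sufficiency, put the first item at $l_{i_1}$ and each following item as far left as possible.

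Write $a_i=k_i+\frac12+x_i$, where $k_i$ is a nonnegative integer and $-\frac12<x_i\le\frac12$. Sort the items by nondecreasing $|x_i|$, with positive values first in case of ties. This is the usual construction order of a threshold graph. If $j$ precedes $i$ in this order, then $x_i+x_j>0$ exactly when $x_i>0$. Hence
$$\lceil a_i+a_j\rceil=k_j+\big(k_i+1+\mathbf1[x_i>0]\big).$$

The left side of (3.1) can thus be charged to the sides of the individual items. A side of item $i$ pays:

- $l_i$ if it is the left end of the layout, or $W-r_i$ if it is the right end;
- $k_i$ if its neighbor comes later in the sorted order;
- $k_i+1+\mathbf1[x_i>0]$ if its neighbor comes earlier.

Process the items in sorted order, maintaining *fragments*, which are consecutive pieces of the final sequence. An end of a fragment is *closed* if it is an end of the layout, and *open* if it awaits a later item.

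Each item is skipped or inserted. On insertion, each of its sides is declared closed, declared open, or attached to a facing open end of an existing fragment. If both sides are attached, they use different fragments. We allow at most one closed left end and one closed right end, and we accept if the process finishes with a single fragment closed at both ends. Every nonempty sequence arises in this way, and the total charge of an accepted process is the left side of (3.1).

The available moves and their charges depend only on the numbers of fragments with each of the four patterns of open and closed ends. Three of these numbers are at most one, so there are $O(n)$ possibilities. For each possibility and each total charge in $\{0,\dots,W\}$, keep the largest weight obtained. There are $n$ stages, $O(nW)$ states per stage and $O(1)$ transitions per state. $\square$

### 3.2. A constant-factor approximation

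Following [16], a *conflict set* is a set of items of which at most one may be displayed. We assume that conflict sets are pairwise disjoint, since overlapping ones can encode an arbitrary independent set instance.

We use the algorithm of Bar-Noy *et al.* [5]. Given weighted intervals partitioned into groups, it selects disjoint intervals, at most one per group, with at least half the maximum possible weight.

**Theorem 3.2.** *Weighted ASLOP has a polynomial-time 27-approximation. With pairwise disjoint conflict sets, it has a polynomial-time 41-approximation.*

*Proof.* Wherever item $i$ is placed, its interior meets at least $\min\{W,\lceil a_i\rceil\}$ consecutive grid columns and at least $\min\{H,\lceil b_i\rceil\}$ consecutive grid rows. Call the item *wide* if $\lceil a_i\rceil>W/8$, *tall* if it is not wide and $\lceil b_i\rceil>H/8$, and *small* otherwise. Let $P_w,P_t,P_s$ be the weights of these classes in an optimal layout.

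*Wide and tall items.* Every wide item crosses a column whose index is a multiple of $\lfloor W/8\rfloor+1$. There are at most seven such columns. One of them therefore crosses items of total weight at least $P_w/7$, and these items have disjoint vertical projections.

Choose a column in which the widest input item fits horizontally. All items fit horizontally in that column, so the items just found can be moved into it. The optimum restricted to this column is therefore at least $P_w/7$.

Without conflict sets, Theorem 3.1 finds this restricted optimum. With conflict sets, represent each placement in the column by its vertical interval, and group the intervals by conflict set, treating unconstrained items as singletons. Then [5] gives weight at least $P_w/14$. Tall items are handled symmetrically.

*Small items.* If small items exist, then $W,H\ge8$. Items in a layout contain disjoint sets of grid points in their interiors. Hence the small items of the optimum satisfy
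$$\sum_i\lceil a_i\rceil\lceil b_i\rceil\le WH.\tag{3.2}$$
By the usual knapsack dynamic program, find a maximum-weight conflict-free set of small items satisfying (3.2). Its weight is at least $P_s$.

Enclose each selected item in a concentric box of size $2\lceil a_i\rceil\times2\lceil b_i\rceil$. These boxes have width at most $W/4$, height at most $H/4$, and total area at most $4WH$. Split them greedily into groups of area at most $25WH/64$. Every group except the last has area greater than $21WH/64$, so there are at most 13 groups.

Pack the heaviest group into $[1,W]\times[1,H]$ by Next-Fit Decreasing Height [9]. Every shelf except the last is filled to a width greater than $W-1-W/4\ge5W/8$, with boxes at least as high as the next shelf. The shelves after the first therefore have total height at most $5H/8$. All shelves together have height at most $7H/8\le H-1$, so the group fits.

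The boxes have integer corners and even sides, so their centers belong to $C$. We obtain a layout of weight at least $P_s/13$.

Return the best of the three layouts. The ratio is at most $7+7+13=27$ without conflict sets, and at most $14+14+13=41$ with them. $\square$

## 4. CONCLUSIONS AND FUTURE WORKS

On a uniform, explicitly listed grid, ASLOP is solvable in polynomial time with one row. With two rows it already has no PTAS unless $\mathcal P=\mathcal{NP}$, although a constant ratio is always attainable.

This gives an answer to the question in [16] about the sources of difficulty. The problem remains hard without large numbers, many rows, elongated items or very different item sizes. Since maximizing the covered area has a PTAS when positions are free [3], the obstacle is the requirement that items be centered on the grid.

Theorem 2.1 also limits the methods proposed for the problem. Unless $\mathcal P=\mathcal{NP}$, no polynomial-time heuristic is always within a factor $1+\varepsilon/2$ of the optimum. The same holds for any polynomial-time upper bound, including a linear relaxation strengthened by polynomially separable cuts.

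### 4.1. Future works

We have not estimated the constant $\varepsilon$, which depends on (P1)–(P3), and we have not optimized the ratios 27 and 41. The best attainable ratio remains to be determined, even for two rows of nearly equal squares.

### 4.2. Some generalizations of the problem

The lower bound applies to each generalization suggested in [16], namely weights, conflict sets, additional shapes and centers outside a grid, because each contains ASLOP. Our algorithms rely on rectangular items and equal spacing, and the exact algorithm does not handle conflict sets. Whether a constant ratio is possible for an arbitrary set of centers is a natural next question.
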